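\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cf}{\mathcal{F}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Acc}{Acc}

\title{The non-linear multiple stopping problem without continuity from below: Bermudan and continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract:}
We study optimal $d$-stopping on a finite horizon for monotone, local, time-consistent evaluations with two time indices. The stopping times range over any class that contains the horizon and is closed under concatenation and monotone limits, such as a Bermudan class or the class of all stopping times. We first give a reduction formula that needs no continuity of the evaluation. For $p$-integrable values, it becomes the usual reduction to single stopping under a condition strictly weaker than continuity from below. This condition is also necessary when the evaluation is strictly monotone and preserves constants, and the exercise dates accumulate at the horizon. We then prove that optimal $d$-tuples exist if the evaluation is upper semicontinuous and the reward is dominated and jointly upper semicontinuous along stopping times. Closed pathwise constraints are allowed. Existence requires no concavity, convexity, cash-invariance, strict monotonicity or continuity from below.

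\section{Introduction}

For \textbf{linear} expectations, Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} showed that a $d$-stopping problem has the same value as a single stopping problem with a new reward. They obtained optimal stopping times for rewards that are uniformly continuous in expectation. Existence for upper semicontinuous two-parameter processes was proved by Nualart \cite{Nua} through randomized stopping points, a method which rests on linearity. For \textbf{non-linear} expectations in continuous time, Li proved existence for sublinear operators and rewards uniformly continuous in expectation \cite{Li1}, and for $g$-expectations with a concave driver $g(t,z)$ and continuous additive rewards \cite{Li2}. These operators are strictly monotone and translation invariant.

\textbf{General} evaluations $\rho_{S,\tau}$ were treated by Grigorova, Quenez and Yuan \cite{GQY}, building on \cite{GQY24}. Their stopping times are Bermudan, that is, restricted to a grid $\theta_k\uparrow T$. They prove the reduction for every $d$, and existence for $d=2$ under a semicontinuity condition on the new reward. Both results assume continuity from below, which they call the monotone Fatou property. That assumption is also made in the recent infinite horizon theory of single stopping \cite{GA}.

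We work with a class of stopping times which may be Bermudan, or may contain all stopping times, and we prove the following.
\begin{itemize}
\item \textbf{Reduction} (Theorems \ref{thm:red} and \ref{thm:nec}). A reduction formula holds for every monotone, local and consistent evaluation. For $p$-integrable values it takes the usual form under condition (L) below. This contains Theorems 1 and 3 of \cite{GQY}. It removes their properties (vi bis), (vi ter) and Property 1, and it covers their dynamic concave utilities with no added hypothesis. Condition (L) is necessary if the evaluation preserves constants and is non-degenerate (for instance, strictly monotone), and if exercise dates accumulate at $T$.
\item \textbf{Existence} (Theorem \ref{thm:ex}). If the evaluation is upper semicontinuous, and the reward is dominated and almost surely jointly upper semicontinuous along stopping times, then an optimal $d$-tuple exists for every $d$, also under closed constraints. Without constraints, the usual reduction then holds even if (L) fails, and successive first contact times are optimal. In the setting of Proposition \ref{prop:nec}, the condition on the evaluation is necessary.
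\end{itemize}
Theorem \ref{thm:ex} does not formally contain the earlier existence results. Regularity is imposed in expectation in \cite{KQR,Li1}, and our semicontinuity condition on $\rho$ is stronger than property (viii) of \cite{GQY}. That condition holds, however, for both classes of examples of \cite{GQY}.

The main tool for existence is Proposition \ref{prop:sel}. From a sequence of strategies it produces an \emph{adapted} pathwise cluster point whose evaluation is at least the upper limit of the evaluations. Its form is modelled on Fatou's lemma in several dimensions \cite{Sch,Art}, where the criterion is an integral and there is no filtration. Its proof develops the classical idea of taking maxima of stopping rules which cannot be improved by stopping earlier (cf.\ \cite{CRS}). The reduction approach is due to \cite{KQR}. Pasting nearly optimal strategies is a standard device, and the interchange of optimization with monotone functionals is studied in \cite{Sha,CDT}.

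Section \ref{sec:frame} sets up the problem. Section \ref{sec:red} treats the reduction and Section \ref{sec:ex} treats existence. Section \ref{sec:examples} gives examples, and the Appendix compares our zero-one law with that of \cite{GQY}.

\section{The framework}\label{sec:frame}

Fix $T\in(0,\infty)$, $p\in[1,\infty]$, and a filtered probability space $(\Omega,\cf,(\cf_t)_{t\le T},P)$ satisfying the usual conditions. Relations between random variables or events hold almost surely. We use two standard facts without comment: $A\cap\{\sigma=\sigma'\}\in\cf_{\sigma'}$ for $A\in\cf_\sigma$, and $\cf_\sigma=\bigcap_n\cf_{\sigma_n}$ when $\sigma_n\downarrow\sigma$.

Let $\Theta$ be a set of $[0,T]$-valued stopping times such that $T\in\Theta$ and:
\begin{itemize}
\item[(a)] $\tau\one_A+\tau'\one_{A^c}\in\Theta$ for $\tau,\tau'\in\Theta$ and $A\in\cf_{\tau\wedge\tau'}$;
\item[(b)] the limit of a monotone sequence in $\Theta$ belongs to $\Theta$.
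\end{itemize}
One example is the set of all stopping times. Another is the Bermudan class of \cite{GQY}: given stopping times $0=\theta_0\le\theta_1\le\cdots$ with limit $T$, it consists of the stopping times with $\tau(\omega)\in\{\theta_k(\omega):k\ge0\}\cup\{T\}$.

By (a) and (b), $\Theta$ is closed under countable suprema and infima. Moreover:
\begin{itemize}
\item[(c)] if $\sigma$ is a stopping time and $\bigcup_k\{\sigma=\tau_k\}=\Omega$ for a sequence $\tau_k\in\Theta$, then $\sigma\in\Theta$.
\end{itemize}
Indeed, $\sigma=\inf_k(\tau_k\one_{\{\tau_k=\sigma\}}+T\one_{\{\tau_k\neq\sigma\}})$. For $S\in\Theta$, the set $\Theta_S=\{\tau\in\Theta:\tau\ge S\}$ has the same properties. For $\tau=(\tau_1,\dots,\tau_d)\in\Theta^d$, where $d\ge1$, we write $\bar\tau=\max_i\tau_i$.

\begin{definition}
A family $(\psi(\tau))_{\tau\in\Theta^d}$ is \emph{$d$-admissible} (\emph{admissible} if $d=1$) if $\psi(\tau)$ is $\cf_{\bar\tau}$-measurable and $\psi(\tau)=\psi(\tau')$ on $\{\tau=\tau'\}$. It is a \emph{reward} if, in addition, each $\psi(\tau)$ is in $L^p$.
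\end{definition}

Throughout the paper, $\rho_{S,\tau}$, for $S\le\tau$ in $\Theta$, are operators with these properties:
\begin{itemize}
\item[(i)] $\rho_{S,\tau}$ maps $L^p(\cf_\tau)$ into $L^p(\cf_S)$;
\item[(ii)] \emph{(admissibility)} $\rho_{S,\tau}[\eta]=\rho_{S',\tau}[\eta]$ on $\{S=S'\}$;
\item[(iii)] $\rho_{\tau,\tau}[\eta]=\eta$;
\item[(iv)] \emph{(monotonicity)} $\eta\le\eta'$ implies $\rho_{S,\tau}[\eta]\le\rho_{S,\tau}[\eta']$;
\item[(v)] \emph{(consistency)} $\rho_{S,\theta}\circ\rho_{\theta,\tau}=\rho_{S,\tau}$ for $S\le\theta\le\tau$;
\item[(vi)] \emph{(zero-one law)} if $A\in\cf_S$ and $(\tau,\eta)=(\tau',\eta')$ on $A$, then $\rho_{S,\tau}[\eta]=\rho_{S,\tau'}[\eta']$ on $A$.
\end{itemize}
Using (ii), and (vi) at the time $S\wedge S'$, we get \emph{locality}: for $A\in\cf_S$,
\begin{equation}\label{eq:loc}
(S,\tau,\eta)=(S',\tau',\eta')\text{ on }A\quad\Longrightarrow\quad\rho_{S,\tau}[\eta]=\rho_{S',\tau'}[\eta']\text{ on }A.
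\end{equation}

\begin{remark}\label{rem:zero}
In \cite{GQY} the zero-one law is required only when $\eta=\xi(\tau)$ and $\eta'=\xi(\tau')$ for a $p$-integrable admissible family $\xi$. We show in the Appendix that this gives \eqref{eq:loc} whenever $\eta=\eta'$ on $\{S\wedge S'=T\}$. Proposition \ref{prop:basic} and Theorem \ref{thm:red} use only that case, so they hold under either form of the law.
\end{remark}

For $S\le\theta$ in $\Theta$, $A\in\cf_\theta$, and an $\cf_\theta$-measurable $\eta$ with values in $(-\infty,\infty]$, put
\[
\rho^A_{S,\theta}[\eta]=\esssup\big\{\rho_{S,\theta}[\zeta]:\ \zeta\in L^p(\cf_\theta),\ \zeta\le\eta,\ \zeta<\eta\text{ on }A^c\big\}.
\]
The next two conditions are assumed only where stated.
\begin{itemize}
\item[(L)] $\rho_{S,\theta}[\eta]=\rho^{\{\theta=T\}}_{S,\theta}[\eta]$ for all $S\le\theta$ in $\Theta$ and all $\eta\in L^p(\cf_\theta)$.
\item[(U$_S$)] For every monotone sequence $(\tau_n)$ in $\Theta_S$ with limit $\tau$, and all $\eta_n\in L^p(\cf_{\tau_n})$ with $\sup_n|\eta_n|\in L^p$,
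\[
\limsup_n\rho_{S,\tau_n}[\eta_n]\le\rho_{S,\tau}[\limsup_n\eta_n].
\]
\end{itemize}
Condition (L) holds as soon as $\rho_{S,\theta}[\eta-1/n]\uparrow\rho_{S,\theta}[\eta]$ for all $S,\theta,\eta$. It therefore follows from translation invariance. It also follows from continuity from below, which asks that $\rho_{S,\theta}[\eta_n]\uparrow\rho_{S,\theta}[\eta]$ whenever $\eta_n\uparrow\eta$ almost surely.

\section{The non-linear optimal $d$-stopping problem}\label{sec:red}

Let $\psi$ be a reward. For $S\in\Theta$ and $\tau\in\Theta_S^d$, set
\[
J_S(\tau)=\rho_{S,\bar\tau}[\psi(\tau)],\qquad V(S)=\esssup_{\tau\in\Theta_S^d}J_S(\tau).
\]
Following \cite{KQR,GQY}, define the auxiliary values and the new reward by
\[
u^{(i)}(\theta)=\esssup_{\tau\in\Theta_\theta^d,\ \tau_i=\theta}J_\theta(\tau),\qquad\phi(\theta)=\max_{i\le d}u^{(i)}(\theta).
\]
We have $\psi(\theta,\dots,\theta)\le\phi(\theta)\le V(\theta)$. We call $V$ \emph{$p$-integrable} if $V(\theta)\in L^p$ for all $\theta\in\Theta$. In that case each $\phi(\theta)$ is in $L^p$, and we may define
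\[
u(S)=\esssup_{\theta\in\Theta_S}\rho_{S,\theta}[\phi(\theta)].
\]
Finally, let $\ct(\theta)=\{\tau\in\Theta^d:\min_i\tau_i=\theta\}$.

\begin{proposition}\label{prop:basic}
Let $\theta\in\Theta$.
\begin{itemize}
\item[i)] Let $(B_k)$ be a countable $\cf_\theta$-measurable partition, and let $\tau^k\in\ct(\theta)$. Then $\tau=\sum_k\tau^k\one_{B_k}$ is in $\ct(\theta)$, and $J_\theta(\tau)=J_\theta(\tau^k)$ on $B_k$.
\item[ii)] $\phi(\theta)=\esssup_{\tau\in\ct(\theta)}J_\theta(\tau)$.
\item[iii)] The families $V$ and $\phi$ are admissible.
\end{itemize}
\end{proposition}

\begin{proof}
i) Each $\tau_i$ is a stopping time, so it is in $\Theta$ by (c). Now apply \eqref{eq:loc}.

ii) The tuples in the definition of $u^{(i)}(\theta)$ belong to $\ct(\theta)$. Conversely, let $\tau\in\ct(\theta)$. On $\{\tau_i=\theta\}\in\cf_\theta$, replacing $\tau_i$ by $\theta$ leaves $J_\theta(\tau)$ unchanged, so $J_\theta(\tau)\le u^{(i)}(\theta)$ there. These $d$ events cover $\Omega$.

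iii) Measurability is clear. Let $B=\{\theta=\theta'\}$ and $\tau\in\Theta^d_\theta$, and put $\tau'_i=(\tau_i\vee\theta')\one_B+\theta'\one_{B^c}$. Then $\tau'\in\Theta^d_{\theta'}$, and $\tau'\in\ct(\theta')$ if $\tau\in\ct(\theta)$. By \eqref{eq:loc}, $J_\theta(\tau)=J_{\theta'}(\tau')$ on $B$. Hence $V(\theta)\le V(\theta')$ and $\phi(\theta)\le\phi(\theta')$ on $B$. Symmetry gives equality.
\end{proof}

\subsection{Reduction approach}

Without continuity, one has to record where the supremum $\phi(\theta)$ is attained. Let $A(\theta)\in\cf_\theta$ be the essential union of the events $\{J_\theta(\tau)=\phi(\theta)\}$, $\tau\in\ct(\theta)$.

\begin{theorem}[Reduction]\label{thm:red}
For every reward and every $S\in\Theta$,
\begin{equation}\label{eq:red}
V(S)=\esssup_{\theta\in\Theta_S}\rho^{A(\theta)}_{S,\theta}[\phi(\theta)].
\end{equation}
If {\rm(L)} holds and $V$ is $p$-integrable, then $V(S)=u(S)$.
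\end{theorem}

\begin{proof}
\textbf{Step 1:} Fix $\theta\in\Theta_S$. We show that
\begin{equation}\label{eq:inner}
\esssup_{\tau\in\ct(\theta)}J_S(\tau)=\rho^{A(\theta)}_{S,\theta}[\phi(\theta)].
\end{equation}
If $\tau\in\ct(\theta)$, then $J_S(\tau)=\rho_{S,\theta}[\zeta]$ with $\zeta=J_\theta(\tau)$. Here $\zeta\le\phi(\theta)$, strictly outside $A(\theta)$. This proves ``$\le$''.

Choose a sequence $\tau^k\in\ct(\theta)$ such that
\[
\sup_kJ_\theta(\tau^k)=\phi(\theta),\qquad\bigcup_k\{J_\theta(\tau^k)=\phi(\theta)\}=A(\theta).
\]
Let $\zeta\in L^p(\cf_\theta)$ satisfy $\zeta\le\phi(\theta)$, strictly outside $A(\theta)$. Then the events $\{J_\theta(\tau^k)\ge\zeta\}$ cover $\Omega$. After making them disjoint, Proposition \ref{prop:basic} i) gives a single $\tau\in\ct(\theta)$ with $J_\theta(\tau)\ge\zeta$. By (iv) and (v), $J_S(\tau)\ge\rho_{S,\theta}[\zeta]$. This proves \eqref{eq:inner}.

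\textbf{Step 2:} The set $\Theta_S^d$ is the union of the sets $\ct(\theta)$, $\theta\in\Theta_S$, so \eqref{eq:red} follows. On $\{\theta=T\}$, (ii) and (iii) give $J_\theta(\tau)=\psi(T,\dots,T)$ for every $\tau\in\ct(\theta)$. Hence $\{\theta=T\}\subset A(\theta)$. When $\phi(\theta)\in L^p$, this gives
\[
\rho^{\{\theta=T\}}_{S,\theta}[\phi(\theta)]\le\rho^{A(\theta)}_{S,\theta}[\phi(\theta)]\le\rho_{S,\theta}[\phi(\theta)].
\]
Under (L), the three terms are equal.
\end{proof}

\subsection{A necessary condition for the reduction}

We say that $\rho$ \emph{preserves constants} if $\rho_{S,\tau}[\zeta]=\zeta$ for $\zeta\in L^p(\cf_S)$. By (v), $\rho_{S,\tau}$ is then the restriction of $\mathcal E_S:=\rho_{S,T}$ to $L^p(\cf_\tau)$. Such a $\rho$ is \emph{non-degenerate} if, for all $S\in\Theta$, $\zeta\in L^p(\cf_S)$, $B\in\cf_S$ and $\xi\in L^p(\cf_T)$,
\[
\xi\le\zeta\ \text{ and }\ \xi<\zeta\text{ on }B\quad\Longrightarrow\quad\mathcal E_S[\xi]<\zeta\text{ on }B.
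\]
This is clear if $\mathcal E_S\le E[\,\cdot\,|\cf_S]$ for all $S$. It also holds if $\rho$ is strictly monotone, meaning that $\xi\le\xi'$ and $\mathcal E_S[\xi]=\mathcal E_S[\xi']$ force $\xi=\xi'$. Indeed, with $B'=B\cap\{\mathcal E_S[\xi]=\zeta\}$, we have $\mathcal E_S[\xi\one_{B'}+\zeta\one_{\Omega\setminus B'}]=\zeta=\mathcal E_S[\zeta]$, so $B'$ is null.

\begin{theorem}[Exact condition]\label{thm:nec}
Suppose that $\Theta$ contains a sequence $\theta_k\uparrow T$ with $\theta_k<T$ for all $k\ge1$, and that $\rho$ preserves constants and is non-degenerate. Fix $d\ge2$. Then $u=V$ for every reward with $p$-integrable $V$ if and only if {\rm(L)} holds.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:red}. For necessity, fix $S\le\theta$ in $\Theta$ and $\eta\in L^p(\cf_\theta)$. For $\sigma\in\Theta$, put
\[
\varepsilon(\sigma)=\frac{1}{1+\#\{k:\theta_k\le\sigma\}}\ \text{ on }\{\sigma<T\},\qquad\varepsilon(\sigma)=1\ \text{ on }\{\sigma=T\}.
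\]
This family is admissible, with values in $(0,1]$. Define
\[
X(\sigma)=\eta-\varepsilon(\sigma)\one_{\{\theta<T\}},\qquad\psi(\tau)=\mathcal E_{\bar\tau}[X(\bar\tau)].
\]
By \eqref{eq:loc}, $\psi$ is a reward. For $R\in\Theta$ and $\tau\in\Theta^d_R$ we have $J_R(\tau)=\mathcal E_R[X(\bar\tau)]$. Thus $\mathcal E_R[\eta-1]\le V(R)\le\mathcal E_R[\eta]$. In particular, $V$ is $p$-integrable and $\phi(\theta)\le\eta$.

The tuple $\tau=(\theta,\dots,\theta,\theta\vee\theta_k)\in\ct(\theta)$ satisfies $X(\bar\tau)\ge\eta-1/k$, so $J_\theta(\tau)\ge\eta-1/k$. Hence $\phi(\theta)=\eta$.

On the other hand, each $\tau\in\Theta_S^d$ satisfies $J_S(\tau)=\rho_{S,\theta}[\zeta]$ with $\zeta=\mathcal E_\theta[X(\bar\tau)]\le\eta$. By non-degeneracy, $\zeta<\eta$ on $\{\theta<T\}$. Therefore
\begin{equation}\label{eq:gap}
V(S)\le\rho^{\{\theta=T\}}_{S,\theta}[\eta]\le\rho_{S,\theta}[\eta]\le u(S).
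\end{equation}
If $u(S)=V(S)$, the two middle terms agree.
\end{proof}

\section{Existence of optimal stopping times}\label{sec:ex}

\begin{assumption}\label{ass}
The reward satisfies $\esssup_{\tau\in\Theta^d}|\psi(\tau)|\in L^p$. Moreover, $\limsup_n\psi(\tau^n)\le\psi(\tau)$ whenever $\tau^n\to\tau$ almost surely in $\Theta^d$.
\end{assumption}

The second condition holds if $\psi$ is given by a random field with upper semicontinuous paths. It also allows jumps of either sign at totally inaccessible times. For example, it holds for $\psi(\tau)=f(\tau,X_{\tau_1},\dots,X_{\tau_d})$, with $f$ upper semicontinuous and $X$ adapted, c\`adl\`ag and quasi-left-continuous.

\begin{theorem}[Existence]\label{thm:ex}
Let $d\ge1$, let $\psi$ satisfy Assumption \ref{ass}, and let $S\in\Theta$.
\begin{itemize}
\item[i)] Assume {\rm(U$_S$)}. Let $C(\omega)$, $\omega\in\Omega$, be closed subsets of $[0,T]^d$ such that
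\[
\mathcal A=\{\tau\in\Theta_S^d:\tau(\omega)\in C(\omega)\text{ for almost every }\omega\}
\]
is not empty. Then some $\tau^*\in\mathcal A$ satisfies $J_S(\tau^*)=\esssup_{\tau\in\mathcal A}J_S(\tau)$. In particular, $V(S)$ is attained.
\item[ii)] Assume {\rm(U$_R$)} for every $R\in\Theta$. Then $V$ is $p$-integrable, $u=V$, and the first contact time
\[
\theta^*=\essinf\{\theta\in\Theta_S:u(\theta)=\phi(\theta)\}
\]
belongs to $\Theta_S$ and is optimal for $u(S)$. Each $u^{(i)}(\theta^*)$ is attained by some $\tau^{(i)}$. If $(B_i)_{i\le d}$ is an $\cf_{\theta^*}$-measurable partition with $\phi(\theta^*)=u^{(i)}(\theta^*)$ on $B_i$, then $\sum_i\tau^{(i)}\one_{B_i}$ is optimal for $V(S)$.
\end{itemize}
\end{theorem}

Part i) covers refraction constraints $\tau_{i+1}\ge\tau_i+\delta$, as well as a different closed exercise set for each right. Part ii) can be iterated. Indeed, for $d\ge2$, freezing the $i$-th argument at $\theta^*$ gives a reward on $\Theta_{\theta^*}^{d-1}$ which again satisfies Assumption \ref{ass}. An optimal tuple is thus built from successive first contact times.

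\begin{remark}
Semicontinuity in each argument separately is not enough, even for Bermudan times. Take the linear expectation, a deterministic grid increasing strictly to $T$, and $\psi(\tau_1,\tau_2)=\tau_1\one_{\{\tau_1=\tau_2<T\}}$. This reward is separately continuous along Bermudan times, but $V(0)=T$ is not attained. Here $\phi(\theta_k)=\theta_k$ and $\phi(T)=0$. So condition i) of Assumption 2 in \cite{GQY} does not follow from its conditions ii) and iii), contrary to Remark 3 there.
\end{remark}

\subsection{A lattice lemma}

The following lemma passes from monotone sequences to arbitrary ones. We shall use it twice: to choose which right is exercised first, and to choose when.

\begin{lemma}\label{lem:lattice}
Let $J$ map a set $\mathcal X$ to real random variables. Let $R_1\supset R_2\supset\cdots$ be sets of pairs $(x,z)$, where $x\in\mathcal X$ and $z$ is a random variable with values in a fixed compact interval. Assume the following.
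\begin{itemize}
\item[\rm(C)] Let $(x_k,z_k)\in R_1$, with $(z_k)$ monotone and converging to $z$. Then there is $x$ such that $J(x)\ge\limsup_kJ(x_k)$, and $(x,z)$ belongs to every $R_m$ which contains $(x_k,z_k)$ for all large $k$.
\item[\rm(E)] For all $m$ and all $(x,z),(x',z')\in R_m$, at least one of the following holds:
\begin{itemize}
\item[\rm(E1)] there is $(x'',z'')\in R_m$ with $z''\le z$, $P(z''<z)>0$ and $J(x'')\ge J(x)$;
\item[\rm(E2)] there is $x''$ with $(x'',z\vee z')\in R_m$ and $J(x'')\ge J(x')$.
\end{itemize}
\end{itemize}
Then, for any choice of $(x^m,z^m)\in R_m$, $m\ge1$, there is $(x,z)\in\bigcap_mR_m$ with $J(x)\ge\limsup_mJ(x^m)$.
\end{lemma}

\begin{proof}
Let $Z_m$ be the set of $z$ such that $(x,z)\in R_m$ for some $x$ with $J(x)\ge J(x^m)$. It is not empty, and by (C) it is closed under non-increasing limits. Starting from any $w_1\in Z_m$, choose $w_{k+1}\le w_k$ in $Z_m$ with
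\[
E[w_{k+1}]\le\inf\{E[w]:w\in Z_m,\ w\le w_k\}+1/k.
\]
The limit $z_m$ is a minimal element of $Z_m$, since any $w\le z_m$ in $Z_m$ satisfies $E[z_m]\le E[w]+1/k$ for all $k$. Take $x_m$ with $(x_m,z_m)\in R_m$ and $J(x_m)\ge J(x^m)$. Minimality rules out (E1) in $R_m$ when the first pair is $(x_m,z_m)$. So (E2) holds for that pair and every $(x',z')\in R_m$.

Fix $m\le k$. Start from $(x_k,z_k)$ and apply (E2) in $R_l$, with first pair $(x_l,z_l)$, successively for $l=k-1,\dots,m$. We obtain $x_{m,k}$ such that
\[
(x_{m,k},\,z_m\vee\dots\vee z_k)\in R_m,\qquad J(x_{m,k})\ge J(x^k).
\]
Applying (C) as $k\to\infty$ gives $(\hat x_m,\sup_{k\ge m}z_k)\in R_m$ with $J(\hat x_m)\ge\limsup_kJ(x^k)$. These suprema are non-increasing in $m$. A last application of (C), as $m\to\infty$, concludes the proof.
\end{proof}

\subsection{Adapted cluster points}

Fix $S\in\Theta$. It is convenient to list the exercise dates in increasing order, to attach a mark to each, and to treat the pay-off as part of the strategy.

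\begin{definition}
Let $M_1,\dots,M_d$ be finite sets. A \emph{plan} of length $d$ is a vector
\[
x=(\sigma_1,a_1,\dots,\sigma_d,a_d,\eta),
\]
where the dates $\sigma_1\le\dots\le\sigma_d$ are in $\Theta_S$, the mark $a_j$ is $M_j$-valued and $\cf_{\sigma_j}$-measurable, and the pay-off $\eta$ is in $L^p(\cf_{\sigma_d})$. For $\gamma\in\Theta_S$ with $\gamma\le\sigma_1$, we write $J_\gamma(x)=\rho_{\gamma,\sigma_d}[\eta]$.
\end{definition}

We denote by $[x',B,x]$ the vector equal to $x'$ on $B$ and to $x$ on $B^c$.

\begin{lemma}\label{lem:switch}
Let $x,x'$ be plans, let $\gamma\in\Theta_S$ satisfy $\gamma\le\sigma_1\wedge\sigma_1'$, and let $D\in\cf_\gamma$. Then $[x',B,x]$ and $[x,B,x']$ are plans for every $B\in\cf_\gamma$. Moreover, at least one of the following holds:
\begin{itemize}
\item[1.] $J_S([x',B,x])\ge J_S(x)$ for some $B\in\cf_\gamma$ with $B\subset D$ and $P(B)>0$;
\item[2.] $J_S([x,D,x'])\ge J_S(x')$.
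\end{itemize}
\end{lemma}

\begin{proof}
The first assertion follows from (a). Let $B=D\cap\{J_\gamma(x')\ge J_\gamma(x)\}$. By (vi), $J_\gamma([x',B,x])\ge J_\gamma(x)$. If $B$ is null, then also $J_\gamma([x,D,x'])\ge J_\gamma(x')$. Apply $\rho_{S,\gamma}$ to these inequalities.
\end{proof}

Assumption \ref{ass} controls approach from the left only where stopping times can approach from the left. To keep track of this, for $\sigma\in\Theta$ let $\Acc(\sigma)$ be the essential union of the events
\begin{equation}\label{eq:acc}
\{\alpha^k<\sigma\text{ for all }k,\ \lim_k\alpha^k=\sigma\},
\end{equation}
over all non-decreasing sequences $(\alpha^k)$ in $\Theta$. This is the classical accessible part of $\sigma$, taken relative to $\Theta$. It has two properties:
\begin{itemize}
\item[(A1)] $\Acc(\sigma)$ and $\Acc(\sigma')$ coincide on $\{\sigma=\sigma'\}$.
\item[(A2)] If $\sigma^n\to\sigma$ in $\Theta$, then outside $\Acc(\sigma)$ we have $\sigma^n\ge\sigma$ for all large $n$.
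\end{itemize}
The first is immediate. For the second, take $\alpha^k=\inf_{n\ge k}\sigma^n$.

For a plan $x$ and $\varepsilon>0$, let $N_\varepsilon(x,\omega)$ be the set of points $(s_1,e_1,\dots,s_d,e_d,r)$ such that $|r-\eta(\omega)|<\varepsilon$ and, for each $j$,
\[
e_j=a_j(\omega),\qquad|s_j-\sigma_j(\omega)|<\varepsilon,\qquad s_j\ge\sigma_j(\omega)\ \text{ if }\omega\notin\Acc(\sigma_j).
\]
Given a sequence of plans $(x^n)$, let $\ck_m$ be the set of plans $x$ with this property: for almost every $\omega$ and every $\varepsilon>0$, there is $n\ge m$ with $x^n(\omega)\in N_\varepsilon(x,\omega)$. The sets $\ck_m$ decrease, and $x^m\in\ck_m$. An element of $\bigcap_m\ck_m$ is called a \emph{cluster plan} of $(x^n)$. We need three facts.
\begin{itemize}
\item[(K1)] The pay-off of every plan in $\ck_1$ satisfies $|\eta|\le\sup_n|\eta^n|$.
\item[(K2)] If $x,x'\in\ck_m$ and $[x',B,x]$ is a plan, then it belongs to $\ck_m$.
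\item[(K3)] If $y^k\in\ck_m$ for all large $k$, then every cluster plan $y$ of $(y^k)$ belongs to $\ck_m$.
\end{itemize}
(K1) is clear, and (K2) follows from (A1). For (K3), it suffices to check, outside a null set, that $y^k(\omega)\in N_\varepsilon(y,\omega)$ implies $N_\delta(y^k,\omega)\subset N_\varepsilon(y,\omega)$ for small $\delta$. Only the one-sided condition needs attention. Let $\sigma_j$ and $\sigma_j^k$ be the $j$-th dates of $y$ and $y^k$, and let $\omega\notin\Acc(\sigma_j)$. If $\sigma^k_j(\omega)>\sigma_j(\omega)$, take $\delta$ below the difference. Otherwise the two dates are equal, and $\omega\notin\Acc(\sigma_j^k)$ by (A1). Then $N_\delta(y^k,\omega)$ imposes the same one-sided condition.

\begin{proposition}[An adapted Fatou lemma]\label{prop:sel}
Assume {\rm(U$_S$)}. Every sequence $(x^n)$ of plans with the same length and mark sets, and with $\sup_n|\eta^n|\in L^p$, has a cluster plan $x$ such that
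\[
J_S(x)\ge\limsup_nJ_S(x^n).
\]
\end{proposition}

\begin{proof}
We use induction on $d$, for all finite mark sets at once. Steps 1 and 2 treat sequences whose first dates $\sigma_1^n$ are monotone in $n$. In these two steps we put
\[
\theta=\lim_n\sigma_1^n,\qquad\beta_m=\sup_{n\ge m}\sigma_1^n.
\]
Then $\beta_m\in\Theta_S$, $\beta_m\downarrow\theta$ and $\bigcap_m\cf_{\beta_m}=\cf_\theta$. Step 3 removes the monotonicity at each length $d\ge1$.

\medskip
\textbf{Step 1: monotone first dates, $d=1$.} Let $\eta=\limsup_n\eta^n$. Order $M_1$, and let $a_1$ be the least $e$ such that $(e,\eta)$ is a cluster point of $(a_1^n,\eta^n)$. Both $\eta$ and $a_1$ are $\cf_{\beta_m}$-measurable for every $m$, so $x=(\theta,a_1,\eta)$ is a plan. It is a cluster plan by (A2), and (U$_S$) gives the inequality.

\medskip
\textbf{Step 2: monotone first dates, $d\ge2$.} Delete the first date and merge the first two marks:
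\[
y^n=\big(\sigma^n_2,(a^n_1,a^n_2),\sigma_3^n,a_3^n,\dots,\sigma_d^n,a_d^n,\eta^n\big).
\]
These are plans of length $d-1$, and $J_S(y^n)=J_S(x^n)$. For a plan $y$ of this type, write $s(y)$ for its first date and $a(y)$ for the $M_1$-component of its first mark. The induction hypothesis alone yields a mark $a(y)$ known at time $s(y)$. We need it to be known at time $\theta$.

Identify $M_1$ with a set of integers. Let $\ck_m$ be associated with $(y^n)$. Let $R_m$ consist of the pairs $(y,b)$ such that $y\in\ck_m$, $b$ is $M_1$-valued and $\cf_{\beta_m}$-measurable, and
\begin{equation}\label{eq:mark}
a(y)=b\quad\text{on }\{s(y)>\beta_m\}.
\end{equation}
The sets $R_m$ decrease because $\beta_{m+1}\le\beta_m$, and $(y^m,a_1^m)\in R_m$. We check the hypotheses of Lemma \ref{lem:lattice}, with $J=J_S$.

\emph{Condition} (C). Let $(y_k,b_k)\in R_1$, with $b_k$ monotone and converging to $b$. By (K1) and the induction hypothesis, $(y_k)$ has a cluster plan $y$ with $J_S(y)\ge\limsup_kJ_S(y_k)$. Suppose that $(y_k,b_k)\in R_m$ for large $k$. Then $y\in\ck_m$ by (K3), and $b$ is $\cf_{\beta_m}$-measurable. At almost every point of $\{s(y)>\beta_m\}$, infinitely many $k$ satisfy $s(y_k)>\beta_m$ and $a(y_k)=a(y)$. So $a(y)=b_k$ for infinitely many $k$, and \eqref{eq:mark} follows.

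\emph{Condition} (E). Let $(y,b),(y',b')\in R_m$. Suppose first that the event $\{b>b',\,s(y)\le\beta_m\}\in\cf_{\beta_m}$ is not null. Replacing $b$ by $b'$ on it, and keeping $y$, gives (E1).

Otherwise $s(y)>\beta_m$ on $\{b>b'\}$. Put
\[
D=\{b>b',\ s(y')>\beta_m\},\qquad\gamma=\beta_m\wedge s(y)\wedge s(y').
\]
Since $D\in\cf_{\beta_m}$ and $\gamma=\beta_m$ on $D$, we have $D\in\cf_\gamma$. Apply Lemma \ref{lem:switch} to $y$ and $y'$, and recall (K2).
\begin{itemize}
\item In case 1, the pair $([y',B,y],\,b'\one_B+b\one_{B^c})$ is in $R_m$. This gives (E1).
\item In case 2, let $y''=[y,D,y']$. On $D$ we have $a(y'')=b=b\vee b'$. On $D^c\cap\{s(y')>\beta_m\}$ we have $b\le b'$, so $a(y'')=b'=b\vee b'$. Hence $(y'',b\vee b')\in R_m$. This gives (E2).
\end{itemize}

Lemma \ref{lem:lattice} now provides $(y,b)\in\bigcap_mR_m$ with $J_S(y)\ge\limsup_nJ_S(x^n)$. The variable $b$ is $\cf_\theta$-measurable, and $a(y)=b$ on $\{s(y)>\theta\}$. Since $y$ is a cluster plan of $(y^n)$ and $\sigma_2^n\ge\sigma_1^n$, we have $s(y)\ge\theta$. Therefore
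\[
a(y)=b\,\one_{\{s(y)>\theta\}}+a(y)\one_{\{s(y)=\theta\}}
\]
is $\cf_\theta$-measurable. Detach $a(y)$ from the first mark of $y$, and place $(\theta,a(y))$ in front. The result is a plan $x$ of length $d$ with $J_S(x)=J_S(y)$. By (A2) and the convergence $\sigma_1^n\to\theta$, it is a cluster plan of $(x^n)$.

\medskip
\textbf{Step 3: arbitrary first dates.} Now let $\ck_m$ be associated with $(x^n)$. Let $R_m$ consist of the pairs $(x,\sigma_1)$, where $x\in\ck_m$ and $\sigma_1$ is the first date of $x$.

Condition (C) follows from the monotone case, (K1) and (K3). Indeed, when the first dates of a sequence converge, their limit is the first date of every cluster plan.

For (E), let $x,x'\in\ck_m$. Apply Lemma \ref{lem:switch} with $\gamma=\sigma_1\wedge\sigma_1'$ and $D=\{\sigma_1'<\sigma_1\}$. By (K2), the resulting plans lie in $\ck_m$. In case 1, the first date of $[x',B,x]$ is smaller than $\sigma_1$ on $B$ and equal to it elsewhere, which gives (E1). In case 2, the first date of $[x,D,x']$ is $\sigma_1\vee\sigma_1'$, which gives (E2). Lemma \ref{lem:lattice} completes the proof.
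\end{proof}

\subsection{Construction of optimal stopping times}

We now return from plans to $d$-tuples.

\begin{proposition}\label{prop:tuple}
Assume {\rm(U$_S$)} and Assumption \ref{ass}. For every sequence $(\tau^n)$ in $\Theta_S^d$, there is $\tau\in\Theta^d_S$ such that $\tau(\omega)$ is a cluster point of $(\tau^n(\omega))$ for almost every $\omega$, and $J_S(\tau)\ge\limsup_nJ_S(\tau^n)$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} Sort the pairs $(\tau_i^n,i)$, $i\le d$, lexicographically, and call the $j$-th one $(\sigma_j^n,a_j^n)$. The order statistic $\sigma_j^n$ is built from the $\tau_i^n$ by maxima and minima, so it is in $\Theta_S$. The event $\{a^n_j=i\}$ is in $\cf_{\tau_i^n}$ and is contained in $\{\tau_i^n=\sigma_j^n\}$, so it is in $\cf_{\sigma_j^n}$. With the pay-off $\eta^n=\psi(\tau^n)$ we get a plan $x^n$.

Let $x=(\sigma_1,a_1,\dots,\sigma_d,a_d,\eta)$ be given by Proposition \ref{prop:sel}. Its marks form a permutation of $1,\dots,d$. Each $\tau_i=\sum_j\sigma_j\one_{\{a_j=i\}}$ is a stopping time, and lies in $\Theta_S$ by (c). We have $\rho_{S,\bar\tau}[\eta]\ge\limsup_nJ_S(\tau^n)$. By (A1), for almost every $\omega$ there is a subsequence, depending on $\omega$, along which
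\begin{equation}\label{eq:sub}
\tau^n(\omega)\to\tau(\omega),\qquad\psi(\tau^n)(\omega)\to\eta(\omega),\qquad\tau_i^n(\omega)\ge\tau_i(\omega)\ \text{ if }\omega\notin\Acc(\tau_i).
\end{equation}
It remains to show that $\eta\le\psi(\tau)$.

\textbf{Step 2:} Each $\Acc(\tau_i)$ is a countable union of events of the form \eqref{eq:acc}. So $\Omega$ is covered by countably many events $G$ of the following kind. For each $i$ there is a sequence $\alpha_i^k\uparrow\alpha_i$ in $\Theta$, with $\alpha_i=\tau_i$ on $G$, such that
\begin{itemize}
\item either $\alpha_i^k<\tau_i$ on $G$ for all $k$,
\item or $G\cap\Acc(\tau_i)=\emptyset$ and $\alpha_i^k=\tau_i$ for all $k$.
\end{itemize}
Fix such a $G$. Define elements of $\Theta$ by
\[
\gamma_i^k=\min_{n\le k}\big(\tau_i^n\one_{\{\tau_i^n>\alpha_i\}}+T\one_{\{\tau_i^n\le\alpha_i\}}\big),\qquad\gamma_i=\lim_k\gamma_i^k,
\]
\[
\beta_i^k=\gamma_i^k\one_{\{\gamma_i=\alpha_i\}}+\alpha_i\one_{\{\gamma_i>\alpha_i\}},\qquad\tau_i^{n,k}=(\tau_i^n\vee\alpha_i^k)\wedge\beta_i^k.
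\]
Note that $\beta_i^k\downarrow\alpha_i$.

Fix $k$ and a point of $G$ where \eqref{eq:sub} holds. We claim that $\alpha_i^k\le\tau_i^n\le\beta_i^k$ far enough along the subsequence. The lower bound follows from the choice of $\alpha_i^k$. The upper bound is trivial if $\alpha_i=T$. If $\gamma_i=\alpha_i<T$, it holds because $\beta_i^k=\gamma_i^k>\alpha_i$. If $\gamma_i>\alpha_i$, it holds because no $\tau_i^n$ lies in $(\alpha_i,\gamma_i)$.

Thus $\tau^{n,k}=\tau^n$ far enough along the subsequence. By $d$-admissibility, $\sup_n\psi(\tau^{n,k})\ge\eta$ on $G$. Choose integers $n_k$ with
\[
P\Big(G\cap\Big\{\max_{n\le n_k}\psi(\tau^{n,k})\le\eta-1/k\Big\}\Big)\le2^{-k}.
\]
List the tuples $\tau^{n,k}$, $n\le n_k$, in order of increasing $k$. This gives one sequence in $\Theta^d$, which converges almost surely to $\alpha=(\alpha_1,\dots,\alpha_d)$. The Borel--Cantelli lemma and Assumption \ref{ass} give $\eta\le\psi(\alpha)=\psi(\tau)$ on $G$.
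\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
i) The essential supremum over $\mathcal A$ is the supremum over a countable subset. Enumerate that subset so that each element appears infinitely often, and apply Proposition \ref{prop:tuple}. The resulting tuple lies in $\mathcal A$, because each $C(\omega)$ is closed.

ii) By i), each $V(\theta)$ is attained, and so belongs to $L^p$. The constraints $\tau_i=\theta$ and $\min_i\tau_i=\theta$ are closed, so $u^{(i)}(\theta)$ and $\phi(\theta)$ are attained too. For $R\le\theta$ in $\Theta$, put $H_R(\theta)=\rho_{R,\theta}[\phi(\theta)]$. By (iv) and (v),
\begin{equation}\label{eq:H}
H_R(\theta)=\max_{\tau\in\ct(\theta)}J_R(\tau).
\end{equation}
Hence $u(R)=V(R)$, and $u(R)$ is attained at the first date of any optimal tuple.

\textbf{Step 1: two properties of $H_R$.} Let $\theta_n\to\theta$ in $\Theta_R$. Apply Proposition \ref{prop:tuple}, at time $R$, to maximizers $\tau^n\in\ct(\theta_n)$ in \eqref{eq:H}. The resulting tuple is in $\ct(\theta)$, so
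\begin{equation}\label{eq:usc}
\limsup_nH_R(\theta_n)\le H_R(\theta).
\end{equation}
Next, let $\theta,\nu\in\Theta_R$ with $u(\nu)=\phi(\nu)$. On $\{\theta\le\nu\}$, (ii) and (iii) give $H_{\theta\wedge\nu}(\theta)=\phi(\theta)$. On $\{\nu<\theta\}$, we have $H_{\theta\wedge\nu}(\theta)\le u(\theta\wedge\nu)=\phi(\nu)$, since $u=V$ is admissible. Thus $H_{\theta\wedge\nu}(\theta)\le\phi(\theta\wedge\nu)$, and applying $\rho_{R,\theta\wedge\nu}$ gives
\begin{equation}\label{eq:cut}
H_R(\theta)\le H_R(\theta\wedge\nu).
\end{equation}

\textbf{Step 2: $u(\theta^*)=\phi(\theta^*)$.} The set defining $\theta^*$ contains $T$, and it is stable under pairwise minima by Proposition \ref{prop:basic} iii). It therefore contains a sequence $\nu_n\downarrow\theta^*$, and $\theta^*\in\Theta_S$. Let $\theta$ be optimal for $u(\theta^*)$. Since $\theta\wedge\nu_n\downarrow\theta^*$, \eqref{eq:cut} and \eqref{eq:usc} give
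\[
u(\theta^*)\le\limsup_nH_{\theta^*}(\theta\wedge\nu_n)\le\phi(\theta^*)\le u(\theta^*).
\]

\textbf{Step 3: optimality.} Let $\mathcal O$ be the set of times $\theta\le\theta^*$ which are optimal for $u(S)$. It is not empty, by Step 2 and \eqref{eq:cut}. It is closed under non-decreasing limits, by \eqref{eq:usc}. The argument at the start of the proof of Lemma \ref{lem:lattice}, with the order reversed, gives a maximal element $\hat\theta$ of $\mathcal O$.

Let $\sigma\ge\hat\theta$ be optimal for $u(\hat\theta)$. By \eqref{eq:cut} we may take $\sigma\le\theta^*$. Then
\[
H_S(\sigma)=\rho_{S,\hat\theta}[u(\hat\theta)]\ge H_S(\hat\theta)=u(S).
\]
So $\sigma\in\mathcal O$, and $\sigma=\hat\theta$ by maximality. Thus $u(\hat\theta)=\phi(\hat\theta)$, which forces $\hat\theta=\theta^*$.

Finally, let $\tau^*=\sum_i\tau^{(i)}\one_{B_i}$. Proposition \ref{prop:basic} i) gives $J_{\theta^*}(\tau^*)=\phi(\theta^*)$. Hence $J_S(\tau^*)=H_S(\theta^*)=V(S)$.
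\end{proof}

\subsection{A necessary condition for existence}

Theorem \ref{thm:ex} i) uses semicontinuity of the evaluation at the initial time only. In the following setting, this is exactly what existence requires.

\begin{proposition}\label{prop:nec}
Let $\Theta$ consist of all stopping times, let $p=\infty$ and $d\ge2$, and let $\cf_\delta$ be trivial for some $\delta\in(0,T)$. Suppose that $\rho$ preserves constants and that $\mathcal E_0[\eta+c]=\mathcal E_0[\eta]+c$ for real $c$. Then $V(0)$ is attained for every reward satisfying Assumption \ref{ass} if and only if {\rm(U$_0$)} holds.
\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{thm:ex} i). Suppose that (U$_0$) fails. Replacing $\eta_n$ by $\sup_{k\ge n}\eta_k$, we find uniformly bounded $\eta_n\downarrow\eta$ with $\ell:=\lim_n\mathcal E_0[\eta_n]>\mathcal E_0[\eta]$. Put
\[
\zeta_n=\eta_n-\mathcal E_0[\eta_n]+\ell-1/n.
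\]
Then $\zeta_n\to\eta$ and $\mathcal E_0[\zeta_n]=\ell-1/n$. Let the constant $c$ be a lower bound for $\eta$ and all the $\zeta_n$. Define a random field $\Psi$ on $[0,T]^d$ by
\[
\Psi(\delta/n,T,\dots,T)=\zeta_n,\qquad\Psi(0,T,\dots,T)=\eta,\qquad\Psi=c\ \text{ elsewhere}.
\]
It is bounded and has upper semicontinuous paths, and $\psi(\tau)=\Psi(\tau)$ is $d$-admissible. So Assumption \ref{ass} holds. The tuples $(\delta/n,T,\dots,T)$ show that $V(0)\ge\ell$.

For any $\tau$, the events $\{\tau_1=\delta/n\}$ are trivial. Hence either $\psi(\tau)\le\zeta_n$ for one fixed $n$, or $\psi(\tau)\le\eta$. In both cases $J_0(\tau)<\ell$.
\end{proof}

\section{Examples of non-linear operators}\label{sec:examples}

In this section the filtration is generated by a Brownian motion $W$, and $\Theta$ is the set of all stopping times. Properties (i)--(vi), (L) and (U$_S$) pass to smaller classes, in particular to Bermudan ones.

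\subsection{Evaluations induced by BSDEs}

Let $p=2$. Let $g(t,y,z)$ be a progressively measurable driver, uniformly Lipschitz in $(y,z)$, with $E\int_0^Tg(t,0,0)^2dt<\infty$. Put $\rho_{S,\tau}[\eta]=Y_S$, where $(Y,Z)$ solves the BSDE on $[0,T]$ with terminal value $\eta$ and driver $g\one_{[0,\tau]}$. Properties (i)--(vi) follow from uniqueness and comparison.

We use the standard a priori estimate (see \cite{EPQ,QS}). Two solutions with data $(\xi,h)$ and $(\xi',h')$ satisfy
\[
|Y_S-Y'_S|^2\le K\,E\Big[|\xi-\xi'|^2+\int_S^T|(h-h')(t,Y_t,Z_t)|^2dt\,\Big|\,\cf_S\Big],
\]
where $K$ depends only on $T$ and the Lipschitz constants. Taking $\xi'=\xi-1/n$ and $h'=h$ gives (L).

In the setting of (U$_S$), comparison bounds $\rho_{S,\tau_n}[\eta_n]$ above by the solution at time $S$ with data $(\sup_{k\ge n}\eta_k,\ g\one_{[0,\tau_n]})$. By the estimate and conditional dominated convergence, this bound tends almost surely to $\rho_{S,\tau}[\limsup_n\eta_n]$. So (U$_S$) holds for all $S$. Theorems \ref{thm:red} and \ref{thm:ex} therefore apply in continuous time to every such driver.

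\subsection{Dynamic concave utilities}

Let $p=\infty$, and consider the dynamic concave utilities of \cite{DPR}, in the form used in \cite[Section 5.2]{GQY}:
\[
\rho_{S,\tau}[\eta]=\essinf_{Q\in\mathcal Q_S}E_Q\Big[\eta+\int_S^\tau f(t,q^Q_t)\,dt\,\Big|\,\cf_S\Big].
\]
Here $f\ge0$ is the penalty function and $q^Q$ is the Girsanov kernel of $Q$. The set $\mathcal Q_S$ consists of the $Q\sim P$ with $q^Q=0$ before $S$ and $E_Q\int_S^Tf(t,q_t^Q)dt<\infty$.

These operators satisfy (i)--(v), see \cite{GQY}, and (vi) follows from the formula. Translation invariance gives (L). In the setting of (U$_S$), the conditional Fatou lemma gives, for each $Q\in\mathcal Q_S$,
\[
\limsup_n\rho_{S,\tau_n}[\eta_n]\le E_Q\Big[\limsup_n\eta_n+\int_S^\tau f(t,q_t^Q)\,dt\,\Big|\,\cf_S\Big].
\]
Taking the essential infimum over $Q$ proves (U$_S$).

Theorems \ref{thm:red} and \ref{thm:ex} thus cover all these utilities, whereas \cite{GQY} covers those which are continuous from below. That is a real restriction. For $f=0$ we obtain the worst-case evaluation $I_S[\eta]$, the largest $\cf_S$-measurable variable below $\eta$. It satisfies $I_0[\one_{\{|W_T|\le n\}}]=0$ for all $n$, although these indicators increase to $1$.

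\subsection{An evaluation with a solvency threshold}

Let $p=\infty$ and $\rho_{S,\tau}=\mathcal E_S$, where
\[
\mathcal E_S[\eta]=E[\eta|\cf_S]\,\one_{\{I_S[\eta]\ge0\}}+I_S[\eta]\,\one_{\{I_S[\eta]<0\}}.
\]
This agent uses the mean when no loss is possible, and the worst case otherwise. Properties (i)--(iv) and (vi) follow from those of $I_S$ and $E[\,\cdot\,|\cf_S]$, and from $I_S\le E[\,\cdot\,|\cf_S]$.

For (v), let $S\le\theta$. From $\mathcal E_\theta[\eta]\wedge0=I_\theta[\eta]\wedge0$ we get $I_S[\mathcal E_\theta[\eta]]\wedge0=I_S[\eta]\wedge0$. This proves (v) on $\{I_S[\eta]<0\}$. On the complement, $\mathcal E_\theta[\eta]=E[\eta|\cf_\theta]\ge0$, and the tower property applies.

If $\eta_n\downarrow\eta$, then $I_S[\eta_n]\downarrow I_S[\eta]$ and $\{I_S[\eta]\ge0\}=\bigcap_n\{I_S[\eta_n]\ge0\}$. Hence $\mathcal E_S[\eta_n]\downarrow\mathcal E_S[\eta]$. Together with (iv), this gives (U$_S$) for all $S$.

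However, (L) fails. Take $\theta=T/2$ and $\eta=\one_{\{W_\theta>0\}}$. Then $\mathcal E_0[\eta]=1/2$, while $\mathcal E_0[\zeta]<0$ for every $\zeta<\eta$. The operator preserves constants, and it is non-degenerate because $\mathcal E_S\le E[\,\cdot\,|\cf_S]$. By \eqref{eq:gap}, for each $d\ge2$ there is a bounded reward with $V(0)\le0$ and $u(0)\ge1/2$, so the usual reduction is false for general rewards. For rewards satisfying Assumption \ref{ass}, Theorem \ref{thm:ex} still gives both $u=V$ and an optimal $d$-tuple.

\section{Appendix}

\begin{proof}[Proof of the claim in Remark \ref{rem:zero}]
Assume the zero-one law only in the form of \cite{GQY}. By (ii), it suffices to prove (vi) when, in addition, $\eta=\eta'$ on $\{S=T\}$.

Call two pairs $(\tau,\eta)$ and $(\tau',\eta')$ \emph{compatible} if $\eta=\eta'$ on $\{\tau=\tau'\}$. In that case
\[
\xi(\sigma)=\eta\one_{\{\sigma=\tau\}}+\eta'\one_{\{\sigma=\tau'\ne\tau\}}
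\]
is a $p$-integrable admissible family with $\xi(\tau)=\eta$ and $\xi(\tau')=\eta'$. So (vi) holds for compatible pairs.

Now let $(\tau,\eta)=(\tau',\eta')$ on $A\cup\{S=T\}$, and put $B=A^c\cap\{S<T\}\in\cf_S$. Modify $(\tau,\eta)$ on $B$ twice: first to $(S,\eta\one_{\{\tau=S\}})$, and then to $(T,0)$. Each pair is compatible with the previous one and equal to it on $A$. Hence the evaluation on $A$ does not change. The same two modifications turn $(\tau',\eta')$ into the same final pair, which proves the claim.
\end{proof}

\end{document}
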